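# On the Limits of Random Walks in Zeroth-Order Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that locating the centroid of the epigraph of a bounded convex function of $n$ variables, cut at height $\epsilon$ above the minimum, requires $\tilde\Omega(n^{7/2}\epsilon^{-2})$ noisy function evaluations. This is polynomially more than is needed to minimize the function. Consequently, a cutting method that brings the epigraph to near-isotropic position, or draws $n$ nearly independent uniform points from it, cannot be optimal, whichever random walk and membership test it uses.

## 1 Introduction

Let $f$ be a bounded convex function on a convex body in $\mathbb R^n$, and suppose that its values can be observed only with noise. Liang, Narayanan and Rakhlin (2014) proposed to minimize $f$ by running the method of Bertsimas and Vempala (2004) on its epigraph. Each epoch *cuts* the epigraph at the height of an approximate centroid, *rounds* the remaining body, and *samples* about $n$ nearly uniform points from it. They obtained an $\epsilon$-minimizer with $\tilde{\mathcal O}(n^{14}\epsilon^{-2})$ queries, and suggested that the robustness of random walks to noise might help close the gap to the $\Omega(n^2\epsilon^{-2})$ lower bound of Shamir (2013).

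That gap has since narrowed. Simulated annealing lowered the exponent of $n$ to $7.5$ (Belloni et al., 2015), an online Newton method lowered it to $3$ (Fokkema et al., 2024), and Obozov et al. (2026) reached $2+1/\sqrt2$. Rajaraman and Han (2026) raised the lower bound to $\Omega(n^{5/2}\epsilon^{-2})$ for small $\epsilon$. Without noise, rounding a convex body takes $\tilde\Theta(n^3)$ membership queries (Liu et al., 2026). These results leave open whether a sufficiently good implementation of the cut, round and sample scheme could be optimal under noise.

We prove that it cannot. Locating the centroid of a single truncated epigraph to within a constant number of standard deviations takes
$$\Omega\!\left(\frac{n^{7/2}}{\epsilon^2\log n}\right)$$
queries. This holds even when the minimizer and the minimum value are known and the level sets are within a factor of two of Euclidean balls. The rounding and sampling steps inherit the bound, so the rate $n^7T^{-1/2}$ of the scheme cannot be improved beyond $n^{7/4}T^{-1/2}$, up to logarithms. To our knowledge, this is the first separation between these tasks and optimization for a noisy oracle. On the same class of functions a random walk finds the centroid with $\tilde{\mathcal O}(n^4\epsilon^{-2})$ queries. We do not determine the exact exponent.

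Here is the idea. We tilt a ball in a hidden direction $\theta$, which moves its centroid, and protect $\theta$ in two ways. First, we add a random cubic form of variance $m$, so that about $nm$ separate locations must be visited to recover $\theta$ from function values. Second, we mask both terms with a random polytope. The unmasked directions are exponentially rare, although they carry nearly all the volume. Finding a new one costs $n^2\epsilon^{-2}$ queries, and knowledge of one helps only within distance about $\sqrt{m/n}$. An algorithm must therefore pay $n^3m\epsilon^{-2}$ to visit enough locations, or $n^4m^{-1}\epsilon^{-2}$ to read $\theta$ from differences over short distances. The two costs balance at $m=\sqrt n$.

Several ingredients have precedents. Hiding a direction in the centroid is the idea behind the noiseless lower bound of Liu et al. (2026). Masking a signal by a soft maximum and tracking Fisher information come from Rajaraman and Han (2026), whose mask is a linear tube that can be learned once and then reused. Our mask has to be searched afresh at each location. It is a version of the polytope of Nazarov (2003), which Chen et al. (2024) used for lower bounds on convexity testing.

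## 2 Notation

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $B$ for the unit ball of $\mathbb R^n$, and $\sigma$ for the uniform probability measure on the unit sphere $S$. The letters $c,C$ denote positive absolute constants, and $n$ is sufficiently large throughout.

Let $\mathcal G$ be the class of positively homogeneous functions $g:\mathbb R^n\to\mathbb R$ such that
$$|x|\le g(x)\le 2|x|\qquad\text{and}\qquad g(x)^2-|x|^2/4\ \text{ is convex}.$$
Every such $g$ is convex and $2$-Lipschitz. Given $0<\epsilon\le 1/2$, the objective is $f=\epsilon g:B\to[0,1]$. A query $x_t\in B$ returns $Y_t=f(x_t)+\zeta_t$, where the $\zeta_t$ are independent standard Gaussians. Algorithms may be adaptive and randomized. Their cost is the expected number of queries in the worst case over $\mathcal G$.

The truncated epigraph
$$K=\{(x,y):f(x)\le y\le\epsilon\}$$
is a cone over $L=\{g\le1\}$. A uniform point of $K$ has the form $(sX,s\epsilon)$, where $X$ is uniform on $L$ and $s$ is independent with density $(n+1)s^n$ on $[0,1]$. We denote the $x$-coordinate of the centroid of $K$ by $\mu=\frac{n+1}{n+2}\mathbb EX$. The first lemma gives the scale on which errors in $\mu$ should be measured.

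**Lemma 1 (Covariance of the Epigraph).** *For $g\in\mathcal G$, we have $\operatorname{Cov}(X)\preceq\frac4nI$ and $\operatorname{Cov}(sX)\preceq\frac5nI$.*

**Proof.** The density proportional to $e^{-ng^2/2}$ is $(n/4)$-strongly log-concave, so its covariance is at most $\frac4nI$ by the Brascamp–Lieb inequality. It is the law of $\varrho X$, where $\varrho$ is independent of $X$ and $n\varrho^2\sim\chi^2_{n+2}$. The first claim follows from $\operatorname{Cov}(\varrho X)\succeq\mathbb E\varrho^2\operatorname{Cov}(X)$. The second follows because $s\le1$, $\operatorname{Var}(s)\le n^{-2}$ and $|X|\le1$. ∎

## 3 Random Convex Body

Fix two smooth functions $\psi$ and $\omega$ on $\mathbb R$:

- $\psi$ is odd, equals the identity on $[-1/2,1/2]$, is constant on $[1,\infty)$, and satisfies $0\le\psi'\le1$. Thus $|\psi|\le1$.
- $\omega$ is convex, vanishes on $(-\infty,-1]$, and equals the identity on $[1,\infty)$.

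Fix a constant $\kappa\ge\max\{42,10^5\|\psi''\|_\infty\}$. For an accuracy parameter $\rho\in[n^{-1/5},n^{1/5}]$, set
$$m=\lceil\sqrt n\rceil,\qquad A=\kappa m,\qquad \ell=\frac{\sqrt{n/m}}{600\kappa},\qquad b=15\rho .$$
All asymptotic statements below are uniform in $\rho$ and $\epsilon$. The construction has three steps, and the random objects $\eta,\theta,G$ in it are independent.

1. **Mask.** Let $\eta$ be a Poisson process on $\mathbb R^n$ with intensity $\nu=\frac{40m}{\bar\Phi(\ell)}\mathcal N(0,I)$, where $\bar\Phi$ is the Gaussian tail function. For $u\in S$, put
$$v_a(u)=\ell(\langle a,u\rangle-\ell),\qquad H_J(u)=\frac{10}m\sum_{a\in J}v_a(u),\qquad H(u)=\max_{J\subseteq\eta,\ \#J\le m}H_J(u).$$
The empty set is allowed, so $H\ge0$.

2. **Signal.** Let $\theta\sim\mathcal N(0,b^2I)$, and let $G\in\mathbb R^{n\times n\times n}$ have independent standard Gaussian entries. Put
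$$h(u)=\langle\theta,u\rangle+\sqrt m\,\langle G,u^{\otimes3}\rangle .$$

3. **Combine.** For $u\in S$, put
$$W(u)=A\Big[2H(u)+\omega\big(3-H(u)+\psi(h(u)/A)\big)\Big],\qquad g(u)=\min\{2,e^{W(u)/(n+1)}\},\tag{1}$$
and extend $g$ by homogeneity.

As a function of $H$, the value $W$ is increasing and $2A$-Lipschitz. It does not depend on $h$ when $H\ge5$. Moreover,
$$W\ge A\,[3+H+\psi(h/A)],\quad\text{with equality when }H\le1.\tag{2}$$

**Lemma 2 (Overlap of Facets).** *For $u,u'\in S$,*
$$\nu\{a:v_a(u)\ge1\}\ge10m,\qquad \int v_a(u)_+^2\,\nu(da)\le80m,$$
$$\nu\{a:v_a(u)>0,\ v_a(u')>0\}\le40m\,e^{-\ell^2|u-u'|^2/8}.$$

**Proof.** For $s\ge0$ we have $\nu\{v_a(u)>s\}=40m\,\bar\Phi(\ell+s/\ell)/\bar\Phi(\ell)$. The ratio of tails is at most $e^{-s}$, and tends to $e^{-s}$ as $\ell\to\infty$. This proves the first two claims.

If $v_a(u)$ and $v_a(u')$ are both positive, then $w=(u+u')/|u+u'|$ satisfies
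$$\langle a,w\rangle>\ell\,(1-|u-u'|^2/4)^{-1/2}\ge\ell\,(1+|u-u'|^2/8).$$
The tail bound at $w$ gives the third claim. ∎

**Lemma 3 (Convexity).** *With probability $1-o(1)$, we have $g=e^{W/(n+1)}$ on $S$ and $g\in\mathcal G$.*

**Proof.** A sum of at most $m$ independent standard Gaussian vectors has norm above $3\sqrt{mn}$ with probability at most $e^{-2n}$. The total mass of $\nu$ is at most $e^{\ell^2}$, so the expected number of sets $J$ is at most $e^{1+m\ell^2}\le e^n$. Hence, with probability $1-o(1)$,
$$\Big|\sum_{a\in J}a\Big|\le3\sqrt{mn}\quad\text{for all }J\subseteq\eta\text{ with }\#J\le m.$$
With probability $1-o(1)$ we also have $|\theta|\le2\sqrt{mn}$, and the trilinear form $G$ is bounded by $16\sqrt n$ on $S^3$. The latter follows from a union bound over triples from a $1/4$-net of size at most $9^n$.

Assume these events, and let primes on $H_J,h,W_J$ denote derivatives along a unit-speed great circle. Then
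$$-\frac n{10}\le AH_J\le\frac n{20},\qquad A|H_J''|\le\frac n{20},\qquad |h'|,|h''|\le150\sqrt{mn}.$$
In particular $0\le W\le n/10+4A$, so the cap in (1) is inactive and $1\le g\le2$ on $S$.

Define $W_J$ by using $H_J$ in place of $H$ in (1). Then $W=\max_JW_J$ and $W_J\ge-n/10$. Since $\omega''\ge0$ and $0\le\omega'\le1$,
$$W_J''\ge-2A|H_J''|-|h''|-\|\psi''\|_\infty\frac{(h')^2}A\ge-\frac n2 .$$
Put $\phi=W_J/(n+1)$. On any plane through the origin, the Hessian of $|x|^2e^{2\phi(x/|x|)}$ in the polar orthonormal frame is
$$e^{2\phi}\left[I+\begin{pmatrix}1&2\phi'\\2\phi'&1+2\phi''+4(\phi')^2\end{pmatrix}\right].$$
This is at least $\frac12I$, because $\phi''\ge-\frac12$ and $e^{2\phi}\ge e^{-1/5}$. Thus $|x|^2e^{2\phi}-|x|^2/4$ is convex on every line that misses the origin, and by continuity on every line. Taking the maximum over $J$ completes the proof. ∎

The mask and the cubic form are much larger than the linear term, but the linear term determines the centroid.

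**Lemma 4 (Position of the Centroid).** *With probability $1-o(1)$,*
$$|\mu|\ge\frac b{3\sqrt n}\qquad\text{and}\qquad\left|\frac\mu{|\mu|}+\frac\theta{|\theta|}\right|=o(1).$$

**Proof.** On the event of Lemma 3, polar integration gives
$$\mu=\frac n{n+2}\cdot\frac{\int ue^{-W}d\sigma}{\int ge^{-W}d\sigma}.$$
So $\mu$ is a multiple of $\bar u=\int ue^{-W}d\sigma\big/\int e^{-W}d\sigma$ by a factor in $[0.49,1]$. Since $|\theta|=(1+o_P(1))b\sqrt n$, it suffices to show that
$$\bar u=-\theta/n+o_P(b/\sqrt n).\tag{3}$$

We first remove the cutoffs. The number $Z=\mathbb Ee^{-AH(u)}$ does not depend on $u$, and $Z\ge\mathbb P(H(u)=0)=e^{-40m}$. Define
$$w(u)=Z^{-1}e^{-AH(u)}e^{-\sqrt m\langle G,u^{\otimes3}\rangle-m/2},\qquad \tilde w(u)=Z^{-1}e^{3A-m/2}e^{-W(u)} .$$
Then $\mathbb Ew(u)=1$. By (2), the quantities $\tilde w(u)$ and $w(u)e^{-\langle\theta,u\rangle}$ agree when $H\le1$ and $|h|\le A/2$. Both are always at most $Z^{-1}e^{-AH}e^{|h|}$. The variable $h(u)$ is a centered Gaussian of variance at most $2m$, independent of $H(u)$. Therefore
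$$\mathbb E\int\big|\tilde w-we^{-\langle\theta,u\rangle}\big|\,d\sigma\le e^{40m-A}\,\mathbb Ee^{|h|}+e^{-A/2}\,\mathbb Ee^{2|h|}\le4e^{-m}.\tag{4}$$

Now fix $\theta$ with $0<|\theta|\le2b\sqrt n$, and let $\pi$ be the probability measure proportional to $e^{-\langle\theta,u\rangle}d\sigma$. Its normalizing constant is at least one. Under $\pi$, the coordinate $s=-\langle\theta,u\rangle/|\theta|$ has density proportional to $e^{|\theta|s}(1-s^2)^{(n-3)/2}$. This density is $(n-3)$-strongly log-concave, so $s-\mathbb Es$ is sub-Gaussian with variance proxy $1/(n-3)$. Integration by parts gives $(n-1)\mathbb Es=|\theta|\,\mathbb E(1-s^2)$. Hence
$$(\mathbb Es)^2\le n^{-1/2},\qquad\int u\,d\pi=-(1+o(1))\,\theta/n .$$

Let $R=\langle u,u'\rangle$ for independent $u,u'\sim\pi$. We have $|ss'|\le(\mathbb Es)^2+|s-\mathbb Es|+|s'-\mathbb Es|$, and the components of $u,u'$ orthogonal to $\theta$ have independent uniform directions. It follows that
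$$\mathbb P(|R|>x)\le Ce^{-cnx^2}\qquad(x\ge0).\tag{5}$$

For fixed $u,u'$, write $\mathbb E[w(u)w(u')]=\gamma(u,u')e^{mR^3}$, where
$$\gamma(u,u')=Z^{-2}\,\mathbb Ee^{-AH(u)-AH(u')}\le e^{40m}.$$
Suppose $R\le1/2$. By Lemma 2, the set of $a$ for which both $v_a(u)$ and $v_a(u')$ are positive has measure at most $\delta=40me^{-\ell^2/8}\le e^{-c\sqrt n}$. Deleting the points of $\eta$ in this set makes $e^{-AH(u)}$ and $e^{-AH(u')}$ independent, and can only increase them. The deletion changes nothing on an event of probability at least $e^{-\delta}$ that is independent of the remaining points. Thus $|\log\gamma(u,u')|\le2\delta$.

Using this estimate for $|R|\le1/2$, and (5), we obtain for $j=0,1$
$$\mathbb E_{\pi\otimes\pi}\big|R^j(\gamma e^{mR^3}-1)\big|\le\mathbb E\big[|R|^j(m|R|^3+2\delta)e^{mR^2+2\delta}\big]+Ce^{41m-cn}\le Cm\,n^{-(3+j)/2}.$$
These two estimates bound $\mathbb E\big(\int(w-1)\,d\pi\big)^2$ and $\mathbb E\big|\int u(w-1)\,d\pi\big|^2$, respectively. Consequently
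$$\int w\,d\pi=1+O_P(n^{-1/2}),\qquad\int uw\,d\pi=\int u\,d\pi+O_P(n^{-3/4}).$$
Since $b/\sqrt n\ge n^{-7/10}$, these relations and (4) give (3). ∎

## 4 Adaptive Queries

Fix an algorithm that makes exactly $T$ queries, and run it on the random function (1), without conditioning on the event of Lemma 3. Write $x_t=|x_t|u_t$ with $u_t\in S$, and put
$$\beta=\epsilon/n,\qquad\tau=\beta^2T,\qquad r^2=\frac{32\log n}{\ell^2}.$$
Then $n^{-1/2}\le r^2\le Cn^{-1/2}\log n$. In this section we assume $\tau\le n^2$.

We will cover most of the unmasked queries by a small number of balls of radius $r$. The centers of the balls are chosen by the following procedure, which the algorithm does not see.

1. At step $t$, raise a **flag**, using fresh randomness, with probability $\lambda\,\chi(H(u_t))^2$. Here $\lambda=m^2\beta^2\le1/2$ and $\chi(H)=\min\{1,(2-H/5)_+\}$.
2. Declare $u_t$ a **center** if the flag is raised, $u_t$ is farther than $r$ from all earlier centers, and there are fewer than $n^3$ earlier centers.

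Let $z_1,\dots,z_q$ be the centers. Call step $t$ **exposed** if $H(u_t)<5$. Call it **stray** if it is exposed and $u_t$ is farther than $r$ from all earlier centers.

**Lemma 5 (Number of Centers).** *We have $\mathbb Eq\le C\tau$ and $\beta^2\,\mathbb E\,\#\{\text{stray steps}\}\le C\tau/n$.*

**Proof.** Let $U=\bigcup_{j\le q}\{a:v_a(z_j)\ge1\}$. By Lemma 2 and the separation of the centers,
$$\nu(U)\ge10mq-40mq^2n^{-4}\ge9mq.$$
On the other hand, $H(z_j)<10$ for each $j$, so $\#(\eta\cap U)\le mq$. We show that finding such a deficit of Poisson points takes many queries.

Let $\mathbb P_a$ be the law of the experiment when both responses and flags are computed from $\eta\cup\{a\}$. Let $\mathbb Q_a$ be the law when only the flags are. Write $d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Inserting $a$ changes $H(u)$ by at most $10v_a(u)_+/m$. It therefore changes $f(x_t)$ by at most $40\kappa\beta\,v_a(u_t)_+$, and the square root of the flag probability by at most $2\beta\,v_a(u_t)_+$.

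Given the function and the queries, the flags are independent. The quantity $d^2$ is subadditive over products, and $d^2(\mathrm{Ber}(p),\mathrm{Ber}(p'))\le2(\sqrt p-\sqrt{p'})^2$ for $p,p'\le1/2$. Hence
$$d^2(\mathbb P,\mathbb Q_a)\le8\beta^2\,\mathbb E\sum_tv_a(u_t)_+^2 .$$
The queries have the same law under $\mathbb Q_a$ as under $\mathbb P$. The chain rule for relative entropy thus gives
$$d^2(\mathbb Q_a,\mathbb P_a)\le\mathrm{KL}(\mathbb Q_a\|\mathbb P_a)\le C\beta^2\,\mathbb E\sum_tv_a(u_t)_+^2 .$$
Both expectations are under $\mathbb P$, which does not depend on $a$. Integrating over $a$ and using Lemma 2, we get $\int d^2(\mathbb P,\mathbb P_a)\,\nu(da)\le Cm\tau$.

The Mecke formula states that $\mathbb E\sum_{a\in\eta}F(a,\eta)=\int\mathbb EF(a,\eta\cup\{a\})\,\nu(da)$ for $F\ge0$. It yields $\mathbb E\,\#(\eta\cap U)=\int\mathbb P_a(a\in U)\,\nu(da)$. Also $\mathbb P(a\in U)\le2\mathbb P_a(a\in U)+2d^2(\mathbb P,\mathbb P_a)$. Therefore
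$$9m\,\mathbb Eq\le\mathbb E\nu(U)\le2\,\mathbb E\,\#(\eta\cap U)+Cm\tau\le2m\,\mathbb Eq+Cm\tau,$$
which proves the first claim.

A stray step creates a center with conditional probability $\lambda$, unless $n^3$ centers already exist. So the expected number of stray steps is at most $\mathbb Eq/\lambda+T\,\mathbb Eq/n^3$. Multiplying by $\beta^2$ and using $\tau\le n^2$ proves the second claim. ∎

Next we show that a change in $\theta$ can be cancelled near all the centers by a small change in $G$. The argument is a Bayesian Cramér–Rao (van Trees) inequality, applied in directions that are chosen after the experiment.

**Lemma 6 (Estimation of the Hidden Direction).** *Every square-integrable estimator $\hat\theta$ computed by the algorithm satisfies*
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{n^2}{n/b^2+C(1+\tau)r^2}.$$

**Proof.** Let $\mathcal D$ consist of $\eta$, the algorithm's random seed, the responses and the flags. Given $\mathcal D$, we have $f(x_t)=\Psi_t(h(u_t))$ for a known function $\Psi_t$, which is constant unless step $t$ is exposed. At an exposed step $W\le14A$, so the cap in (1) is inactive. Then $\Psi_t$ is smooth and bounded, and
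$$|\Psi_t'|\le2\beta,\qquad|\Psi_t''|\le C\beta/m .$$
The law of the flags depends only on $\eta$ and the queries. Hence the conditional density of $(\theta,G)$ given $\mathcal D$ is proportional to $e^{-\Lambda}$, where
$$\Lambda=\frac{|\theta|^2}{2b^2}+\frac{|G|^2}2+\frac12\sum_t\big(Y_t-\Psi_t(h(u_t))\big)^2 .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto the span of the matrices $z_jz_j^\top$. Let $E_1,\dots,E_k$ be an orthonormal basis of this span, so $k\le q$. Define a linear map $\Gamma:\mathbb R^{n\times n\times n}\to\mathbb R^n$ by
$$\Gamma(V\otimes u)=(\Pi V)u=\sum_{j\le k}\langle E_j,V\rangle E_ju .$$
Then $\Gamma\Gamma^\top=\sum_jE_jE_j^\top$. This matrix has trace $k$. It is at most $nI$, since the same sum over a full orthonormal basis of $\mathbb R^{n\times n}$ equals $nI$. Thus
$$|\Gamma|^2\le q,\qquad|I+\Gamma\Gamma^\top|^2\le Cn(1+q).\tag{6}$$

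Let $\Gamma_i$ be the $i$th row of $\Gamma$. Let $\partial_i$ denote differentiation with respect to $(\theta,G)$ in the direction $(e_i,-\Gamma_i/\sqrt m)$, which is fixed given $\mathcal D$. Integration by parts gives
$$\mathbb E[(\theta_i-\hat\theta_i)\,\partial_i\Lambda\mid\mathcal D]=1,\qquad\mathbb E[(\partial_i\Lambda)^2\mid\mathcal D]=\mathbb E[\partial_i^2\Lambda\mid\mathcal D].$$
By the Cauchy–Schwarz inequality,
$$n^2\le\mathbb E|\hat\theta-\theta|^2\cdot\mathbb E\sum_i\partial_i^2\Lambda .\tag{7}$$
Since $h$ is linear in $(\theta,G)$,
$$\sum_i\partial_i^2\Lambda=\frac n{b^2}+\frac{|\Gamma|^2}m+\sum_t(\Psi_t')^2|D_t|^2-\sum_t\zeta_t\Psi_t''|D_t|^2,\tag{8}$$
where $\Psi_t'$ and $\Psi_t''$ are evaluated at $h(u_t)$, and
$$D_t=\big(\partial_ih(u_t)\big)_{i\le n}=u_t-\Gamma(u_t^{\otimes3})=\big((I-\Pi)(u_tu_t^\top)\big)u_t .$$

Let $V_t$ be the component of $u_tu_t^\top$ orthogonal to the matrices $z_jz_j^\top$ of the centers created before step $t$. Then $D_t=((I-\Pi)V_t)u_t$, so $|D_t|\le|V_t|\le1$. If $u_t$ is within distance $r$ of an earlier center $z$, then $|V_t|\le|u_tu_t^\top-zz^\top|\le\sqrt2\,r$. Lemma 5 and the inequality $r^4\ge1/n$ now give
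$$\beta^2\,\mathbb E\sum_{t\text{ exposed}}|V_t|^p\le C\tau r^p\qquad(p=2,4).\tag{9}$$
The second and third terms of (8) therefore have total expectation at most $C\tau/m+C\tau r^2\le C\tau r^2$.

The last term of (8) need not have mean zero, because $\Pi$ depends on the noise. To isolate this dependence, write
$$D_t=M\xi_t,\qquad M=[\,I,\ -\Gamma\,],\qquad\xi_t=(V_tu_t,\ V_t\otimes u_t).$$
The sum in that term equals $\langle M^\top M,Q\rangle$, where $Q=\sum_t\zeta_t\Psi_t''\,\xi_t\xi_t^\top$. Given $(\eta,\theta,G)$, both $\Psi_t''(h(u_t))$ and $\xi_t$ are determined before $\zeta_t$ is drawn. Thus $Q$ is a sum of martingale differences. Since $|\xi_t|^2\le2|V_t|^2$, inequality (9) yields $\mathbb E|Q|^2\le C\tau r^4/m^2$. Also $|M^\top M|=|I+\Gamma\Gamma^\top|$. By (6), Lemma 5 and $m\ge\sqrt n$,
$$\mathbb E\big|\langle M^\top M,Q\rangle\big|\le C\sqrt{n(1+\tau)}\cdot\frac{\sqrt\tau\,r^2}m\le C(1+\tau)r^2 .$$
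Substituting these bounds into (7) proves the lemma. ∎

## 5 Consequences for Stochastic Convex Optimization

**Theorem 1 (Lower Bound for the Centroid).** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $0<\epsilon\le1/2$ and $n^{-1/5}\le\rho\le n^{1/5}$. Suppose that, for every $g\in\mathcal G$, an algorithm returns $\hat\mu$ with $|\hat\mu-\mu|\le\rho/\sqrt n$ with probability at least $2/3$. Then its cost is at least*
$$\frac{c\,n^{7/2}}{\rho^2\epsilon^2\log n}.$$

**Proof.** Stop the algorithm after $100$ times its cost, and pad shorter runs. It then makes a fixed number $T$ of queries and succeeds with probability at least $0.65$. If $\tau>n^2$, the claimed bound already holds. Otherwise Section 4 applies.

Run the algorithm on the random function (1). Put $\hat e=-\hat\mu/|\hat\mu|$, or any fixed unit vector if $\hat\mu=0$. By Lemmas 3 and 4, with probability at least $0.65-o(1)$ we have $|\hat\mu-\mu|\le|\mu|/5$, and hence $\langle\hat e,\theta\rangle\ge0.95|\theta|$. Since $|\theta|/(b\sqrt n)\to1$ in $L^1$,
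$$\mathbb E\langle\hat e,\theta\rangle\ge\big(0.95\cdot0.65-0.35-o(1)\big)\,b\sqrt n\ge\tfrac14b\sqrt n .$$
The estimator $\hat\theta=\frac14b\sqrt n\,\hat e$ therefore satisfies $\mathbb E|\hat\theta-\theta|^2\le\frac{15}{16}nb^2$. By Lemma 6,
$$1+\tau\ge\frac{cn}{b^2r^2}\ge\frac{c\,n^{3/2}}{\rho^2\log n}.$$
The right side tends to infinity, and $T=\tau n^2/\epsilon^2$. ∎

**Theorem 2 (Lower Bounds for Rounding and Sampling).** *Let $0<\epsilon\le1/2$, and suppose that an algorithm has one of the following guarantees for every $g\in\mathcal G$.*

*(a) With probability at least $2/3$, it returns an affine map $\mathcal T$ such that the uniform distribution on $\mathcal T(K)$ has mean of norm at most $1$ and covariance at least $\frac12I$. Then its cost is at least $c\,n^{7/2}/(\epsilon^2\log n)$.*

*(b) It returns $N$ points, where $n^{2/3}\le N\le n$. With probability at least $0.9$, they coincide with random points $X_1,\dots,X_N\in B$ such that:*

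- *each $X_i$ is within total variation distance $1/n$ of the $x$-coordinate of a uniform point of $K$;*
- *$|\mathbb P(X_i\in F,X_j\in F')-\mathbb P(X_i\in F)\mathbb P(X_j\in F')|\le1/n$ for all $i\ne j$ and all measurable $F,F'$.*

*Then its cost is at least $c\,Nn^{5/2}/(\epsilon^2\log n)$.*

**Proof.** For (a), let $\Sigma$ be the covariance of $K$, and let $\Delta$ be the difference between $\mathcal T^{-1}(0)$ and the centroid. On success, $\Delta^\top\Sigma^{-1}\Delta\le2$ by affine invariance. By Lemma 1, the $x$-coordinate of $\Delta$ has norm at most $\sqrt{10/n}$. Apply Theorem 1 with $\rho=\sqrt{10}$.

For (b), real functions of $X_i$ and $X_j$ that are bounded by one have covariance at most $4/n$ in absolute value. Grothendieck's inequality extends this to functions with values in a Euclidean unit ball, at the loss of a factor less than two. Thus $\mathbb E\langle X_i,X_j\rangle-\langle\mathbb EX_i,\mathbb EX_j\rangle\le8/n$. Also $|\mathbb EX_i-\mu|\le2/n$. The average $\bar X$ therefore satisfies
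$$\mathbb E|\bar X-\mu|^2\le\frac1N+\frac8n+\frac4{n^2}\le\frac{10}N .$$
By Markov's inequality, the average of the returned points is within $\sqrt{50/N}$ of $\mu$ with probability at least $0.7$. Apply Theorem 1 with $\rho^2=50n/N$. ∎

**Remark 1.** Cutting the epigraph of $f$ at any height in $(0,\epsilon]$ gives a known dilation of $K$. A run of the scheme of Liang et al. (2014) to accuracy $\epsilon/2$ rounds such a body and draws at least $n$ points from it. Theorem 2 counts all queries made up to that moment, so it also covers warm starts and the reuse of earlier observations. Part (a) uses the centering condition in near-isotropic position (see Liu et al., 2026, Definition 1.1). It makes no claim about estimating the covariance alone. Part (b) applies however the rounding is done.

Finally, Theorem 1 is within a factor $\tilde{\mathcal O}(\sqrt n)$ of the truth for $\mathcal G$ when $\rho\le1$. The algorithm combines known tools: the proximal sampler of Lee et al. (2021), and a rejection step in the manner of Gopi et al. (2022).

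**Theorem 3 (Upper Bound for the Centroid).** *For $n^{-1/5}\le\rho\le1$, the task in Theorem 1 can be solved at cost $\tilde{\mathcal O}(n^4\rho^{-2}\epsilon^{-2})$.*

**Proof.** Let $\pi$ have density proportional to $e^{-ng}$ on $\mathbb R^n$. It is the law of $\varrho X$, with $n\varrho\sim\mathrm{Gamma}(n+1)$ independent of $X$. Its mean is $\frac{n+2}n\mu$, and by Lemma 1 its covariance is at most $\frac CnI$. The Poincaré constant $C_P$ of a log-concave law is at most $C\log n$ times the largest eigenvalue of its covariance (Klartag, 2023). Hence $C_P\le C(\log n)/n$.

Put $s=1/(n\log n)$. From a point $x$, the proximal sampler draws $y\sim\mathcal N(x,s^2I)$, and then draws $x'$ with density proportional to $e^{-ng(x')-|x'-y|^2/(2s^2)}$. This chain is reversible, and each step contracts the $\chi^2$-divergence from $\pi$ by the factor $(1+s^2/C_P)^{-2}$ (Chen et al., 2022). Its relaxation time is thus $\tilde{\mathcal O}(n)$.

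Start from the uniform distribution on $B/2$, whose density relative to $\pi$ is at most $(2e)^n$. Discard $\tilde{\mathcal O}(n^2)$ steps and average the next $\tilde{\mathcal O}(n^2/\rho^2)$. Since $\operatorname{tr}\operatorname{Cov}(\pi)\le C$, the average is within $\rho/\sqrt n$ of the mean with probability at least $0.9$. Since $\pi(|x|>10)\le2^{n+1}e^{-5n}$, all iterates have norm at most $10$ with probability $1-o(1)$.

To draw $x'$, propose independent $x',x''\sim\mathcal N(y,s^2I)$, and abort if either has norm above $20$. Use $O(n^2\epsilon^{-2}\log^2n)$ queries at $x'/20$ and $x''/20$ to obtain an estimate $\hat\Delta$ of $ng(x'')-ng(x')$ whose Gaussian error has a fixed variance of at most $1/\log^2n$. Accept $x'$ with probability $\min\{1,e^{\hat\Delta-1}\}$, and otherwise repeat.

Without the minimum, the expected acceptance weight given $x'$ is proportional to $e^{-ng(x')}$, and its average is at least $1/e$. By Gaussian concentration, $\hat\Delta$ is centered and sub-Gaussian with variance proxy $C/\log^2n$. The minimum and the abort rule therefore change each step by at most $Ce^{-c\log^2n}$ in total variation, which sums to $o(1)$ over the run. Each step takes $O(1)$ proposals in expectation, and the cost bound follows. ∎
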